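\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}
\title{Asymptotically Optimal Memoryless Relays for Kalman Filtering With Many Weak Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines what relays should send to a gateway that estimates a linear Gaussian process from many individually weak sensors. A relay may send any function of the measurements it has just overheard, and may be reconfigured at every step. We assume independent packet losses, a bounded number of relays per sensor, overhearing probabilities bounded away from one, and an expected number of relay bits that is large per relay but small per sensor. If the relay-to-gateway links are reliable, or if each relay hears a vanishing fraction of the sensors and any two share sufficiently few, then one quantized weighted sum per relay is asymptotically optimal among all strategies. The optimal error covariance obeys a Riccati recursion with an effective reception probability for each sensor, whose odds are a sum of one explicit term per route. This holds uniformly in time, also for unstable processes, as long as the recursion stays bounded. A similar result holds when each relay overlaps with a bounded number of others. Separately, for relays restricted to forwarding or to XORing a prescribed set of measurements, in networks of any size, we show that XOR never helps when all overhearing probabilities are at most $1/2$, and that this constant is sharp.
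\end{abstract}

\section{Introduction}
The critical arrival rate found in \cite{Sinopoli} started a large literature on Kalman filtering with lost measurements. For a given communication scheme, stability is now well understood even with many sensors \cite{Marelli}. Much less is known about what the nodes of a network ought to transmit. For a single sensor, \cite{Gupta} gives a strategy that is optimal over any network of packet dropping links. For several sensors there are stability conditions \cite{GMB} and performance bounds \cite{Chiuso}, but we know of no characterization of the optimal error in a network with relays.

Relays are attractive because they give a measurement several independent routes to its destination \cite{Laneman}. Kalman filtering with a relay that sends the XOR of two measurements was studied in \cite{QOA}. Leong and Quevedo \cite{LQ} allowed several relays, each forwarding one measurement or sending the XOR of several, and searched over these configurations. They left other relay operations for future work. An obvious candidate is to add up the overheard measurements. A relay does not know which of them have also reached other nodes, however, so some are counted more than once. This is a familiar difficulty in data aggregation \cite{Nath}, and one might hope that a suitable code removes it.

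In this note we show that no code with short packets can remove it, and we find the exact price. Consider $M$ sensors, each with signal-to-noise ratio (SNR) $O(1/M)$ and heard by a bounded number of memoryless relays, which together send $o(M)$ bits per step. Suppose that losses are independent and that the relay-to-gateway links are reliable. Let a sensor reach the gateway with probability $\lambda$, and relay $l$ with probability $\rho^l$ bounded away from one. Then, as $M\to\infty$, the best possible strategy performs as if that sensor had one direct link with reception probability $\eta$, where
\begin{equation}\label{intro}
\frac{\eta}{1-\eta}=\frac{\lambda}{1-\lambda}+\sum_l\frac{\rho^l}{1-\rho^l}.
\end{equation}
Thus the odds of reception add, whereas with unlimited packets the probabilities of loss would multiply. Theorem \ref{main} proves this, with uniformity in time whenever the resulting Riccati recursion is bounded. It also treats unreliable relays that hear small sets of sensors with little overlap. Theorem \ref{cluster} treats unreliable relays that overlap with boundedly many others. The optimal operations are weighted sums with closed-form weights, so no search over configurations is needed. For the operations of \cite{LQ} we also prove a sharp condition under which XOR is useless (Theorem \ref{half}).

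Weights that compensate for random duplication are known from multiple frame surveys \cite{Hartley}, collaborative relaying \cite{Yemini} and approximate gradient coding \cite{Glasgow}, where one optimizes over linear schemes. Our main contribution is the matching lower bound for all schemes. Its closest antecedent is the zero-rate theory of Amari and Han \cite{AmariHan,HanAmari}. For two terminals with i.i.d.\ finite-alphabet data of positive joint distribution, they show that only the information in the marginal statistics survives. That theory suggests (\ref{intro}) but does not cover our problem: different nodes hold identical real samples, the number of relays may grow, and relay packets may be lost. Bounds on Fisher information in terms of transmitted bits also appear in \cite{Hadar,Barnes}.

\section{System model}\label{model}
We use the network of \cite{LQ}. The process and the measurements are
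\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=c_i^Tx_k+v_{i,k},\quad i=1,\dots,M,
\end{equation}
with $x_k\in\mathbb{R}^n$. The variables $x_0\sim N(0,\Pi_0)$, $w_k\sim N(0,Q)$ and $v_{i,k}\sim N(0,1)$ are independent, with $\Pi_0>0$ and $Q>0$. Measurements are scaled to have unit noise variance, and quantization noise at the sensors is regarded as part of $v_{i,k}$. Matrix inequalities are in the positive semi-definite order.

There are $L$ relays. Relay $l$ listens to the sensors in $\mathcal{I}_l$, and $\mathcal{L}_i=\{l:i\in\mathcal{I}_l\}$. Successful receptions are indicated by the following Bernoulli variables, which are independent of each other and of the process and noises.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Link & Indicator & Probability\\ \hline
Sensor $i$ to gateway & $\gamma_{i,k}$ & $\lambda_{i,k}$\\
Sensor $i$ to relay $l$ & $\zeta^l_{i,k}$ & $\rho^l_{i,k}$\\
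Relay $l$ to gateway & $\tilde\gamma_{l,k}$ & $\tilde\lambda_{l,k}$\\ \hline
\end{tabular}
\end{center}
The probabilities are determined by fading gains and transmit powers. We condition throughout on the gains and let the powers be any function of them, so the probabilities are known sequences.

A \emph{strategy} operates as follows. Before step $k$ the gateway sends the relays a configuration, which is an arbitrary function of its past data and may have any length. Relay $l$ then forms a packet $T_{l,k}$. This is an arbitrary, possibly randomized, function of the configuration and of $(\zeta^l_{i,k},\zeta^l_{i,k}y_{i,k})_{i\in\mathcal{I}_l}$. Packets belong to prefix-free codes specified by the configuration, and the expected total length of the $L$ packets is at most $B$ bits at every step. From all direct and relay packets received up to time $k$, the gateway forms an arbitrary estimate $\hat x_{k+1}$. We write
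$$P_k=\E[(x_k-\hat x_k)(x_k-\hat x_k)^T].$$
As in \cite{LQ}, relays do not store measurements and do not hear each other.

Call relay $l$ \emph{unreliable} if $0<\tilde\lambda_{l,k}<1$ for some $k$. Let $d$ be the largest $|\mathcal{I}_l|$ among unreliable relays. Let $\nu$ be the largest $|\mathcal{I}_l\cap\mathcal{I}_{l'}|$ with $l\ne l'$ and $l'$ unreliable. Both are zero if no relay is unreliable. Our first two assumptions are:
\begin{itemize}
\item[(A1)] $|\mathcal{L}_i|\le\Delta$ and $\rho^l_{i,k}\le\bar\rho<1$ for all $i,l,k$.
\item[(A2)] $|c_i|^2\le\sigma/M$ for all $i$.
\end{itemize}
Assumption (A2) keeps the total SNR bounded, so that the estimation problem does not degenerate as $M$ grows.

\section{Kalman filter with general relay operations}
Define
$$\mathcal{R}(X,F)=A(X^{-1}+F)^{-1}A^T+Q,$$
the Kalman covariance update for a measurement with information matrix $F$. Let $\mathcal{F}_k$ be generated by the entire state trajectory, all randomization used by the strategy, and the gateway's data up to time $k$. Put
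\begin{equation}\label{Fdef}
\bar v_k=\E\Big[\sum_ic_iv_{i,k}\,\Big|\,\mathcal{F}_k\Big],\qquad F_k=\E[\bar v_k\bar v_k^T].
\end{equation}
The following is the posterior Cram\'er--Rao bound, see e.g.\ \cite{Tichavsky}. We include a proof because our strategies use feedback.

\begin{lemma}\label{crb}
Let $P^F_0=\Pi_0$ and $P^F_{k+1}=\mathcal{R}(P^F_k,F_k)$. Every strategy satisfies $P_k\ge P^F_k$.
\end{lemma}
\begin{proof}
The case $k=0$ is clear. Let $\mathbf{x}=\mathrm{col}(x_0,\dots,x_{k+1})$ have covariance $\Sigma$, and let
$$V=\Sigma^{-1}\mathbf{x}-\mathrm{col}\Big(\sum_ic_iv_{i,0},\dots,\sum_ic_iv_{i,k},0\Big).$$
Then $\E[V\mathbf{x}^T]=I$, and $\E[Vy_{i,j}]=0$ for $j\le k$. By joint Gaussianity $V$ is independent of these measurements, and hence of $\hat x_{k+1}$. Therefore $\E[V(x_{k+1}-\hat x_{k+1})^T]=U$, the last block column of the identity. This remains true with $V$ replaced by $\bar V=\E[V|\mathcal{F}_k]$. The Cauchy--Schwarz inequality gives $P_{k+1}\ge U^T(\E\bar V\bar V^T)^{-1}U$.

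Since relays have no memory, the data after time $j$ are functions of $\mathcal{F}_j$ and of later noises and link variables. Hence $\bar V=\Sigma^{-1}\mathbf{x}-\mathrm{col}(\bar v_0,\dots,\bar v_k,0)$. Moreover $\E[\bar v_j|\mathcal{F}_{j-1}]=0$, so
$$\E\bar V\bar V^T=\Sigma^{-1}+\mathrm{diag}(F_0,\dots,F_k,0).$$
This is the posterior precision of $\mathbf{x}$ in a linear Gaussian model with information matrices $F_j$. The last diagonal block of its inverse is therefore $P^F_{k+1}$.
\end{proof}

\section{Performance of the Kalman filter with relays}
In this section we bound $F_k$. The index $k$ is omitted where possible. For $l\in\mathcal{L}_i$ let
$$\pi_i^l=\rho_i^l\tilde\lambda_l,\qquad D_i^l=\lambda_i(1-\rho_i^l)+(1-\lambda_i)(1-\pi_i^l).$$
Define the \emph{effective reception probability} $\eta_i$ and the weights $\omega_i^l$ by
\begin{equation}\label{eta}
\frac{\eta_i}{1-\eta_i}=\frac{\lambda_i}{1-\lambda_i}+\sum_{l\in\mathcal{L}_i}\frac{\pi_i^l}{D_i^l},\qquad \omega_i^l=\frac{1-\eta_i}{D_i^l},
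\end{equation}
with $\eta_i=1$ if $\lambda_i=1$. When all $\tilde\lambda_l=1$, this is (\ref{intro}). Also define
\begin{equation}\label{Wdef}
J=\sum_i\eta_ic_ic_i^T,\qquad W_i=\gamma_i+\sum_{l\in\mathcal{L}_i}\tilde\gamma_l\,\omega_i^l(\zeta_i^l-\rho_i^l\gamma_i).
\end{equation}
In the optimal scheme, $W_i$ will be the total weight with which measurement $i$ is counted. The next lemma splits the miscount $1-W_i$ into three parts, none of which the gateway will be able to correct. Write $\chi_i^0=\gamma_i-\lambda_i$ and $\chi_i^l=\zeta_i^l-\rho_i^l$.

\begin{lemma}\label{split}
Under (A1), $0\le\omega_i^l\le1$ and $\E W_i=\E W_i^2=\eta_i$. Furthermore,
\begin{equation}\label{decomp}
1-W_i=X_i+\sum_{\substack{S\subseteq\mathcal{L}_i\cup\{0\}\\|S|\ge2}}\beta_{i,S}\prod_{l\in S}\chi_i^l+\sum_{\substack{l,l'\in\mathcal{L}_i\\ l\ne l'}}\beta_i^{ll'}\,\tilde\gamma_l(\tilde\gamma_{l'}-\tilde\lambda_{l'})\chi_i^l .
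\end{equation}
Here $X_i$ is a function of the link variables that vanishes unless $\gamma_i=0$ and $\tilde\gamma_l\zeta_i^l=0$ for all $l\in\mathcal{L}_i$. The $\beta_{i,S}$ are functions of the $\tilde\gamma_l$, the $\beta_i^{ll'}$ are constants, and both are bounded in terms of $\Delta$ and $\bar\rho$.
\end{lemma}
\begin{proof}
Omit $i$. The case $\lambda=1$ is trivial, so let $\lambda<1$. Then $1/\omega^l\ge D^l/(1-\lambda)+\pi^l\ge1$. With $s=1-\sum_l\tilde\gamma_l\omega^l\rho^l$ we have
$$1-W=(1-\gamma)s-\sum_l\tilde\gamma_l\omega^l\chi^l .$$
The definitions give
\begin{equation}\label{ids}
(1-\lambda)\E s=1-\eta=\omega^lD^l,\qquad D^l=1-\rho^l+(1-\lambda)(\rho^l-\pi^l).
\end{equation}
Thus $\E(1-W)=1-\eta$. Since $\mathrm{Var}(s)=\sum_l(\omega^l)^2\pi^l(\rho^l-\pi^l)$, we also obtain
$$\E(1-W)^2=(1-\lambda)(\E s)^2+\sum_l(\omega^l)^2\pi^lD^l=(1-\eta)\Big(\E s+\sum_l\omega^l\pi^l\Big)=1-\eta .$$
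This proves the moment identities. Now take
$$X=s(1-\gamma)\prod_l\Big(1-\frac{\tilde\gamma_l\chi^l}{1-\rho^l}\Big),$$
which vanishes if $\gamma=1$ or if some $\tilde\gamma_l\zeta^l=1$. Expand it as a polynomial in the $\chi$'s, using $1-\gamma=1-\lambda-\chi^0$. Apart from terms of degree at least two, which form the first sum in (\ref{decomp}), $1-W-X$ equals
$$\sum_l\tilde\gamma_l\chi^l\Big[\frac{(1-\lambda)s}{1-\rho^l}-\omega^l\Big].$$
When $\tilde\gamma_l=1$, (\ref{ids}) gives
$$(1-\lambda)s=\omega^l(1-\rho^l)-(1-\lambda)\sum_{l'\ne l}\omega^{l'}\rho^{l'}(\tilde\gamma_{l'}-\tilde\lambda_{l'}).$$
Hence (\ref{decomp}) holds with $\beta^{ll'}=-(1-\lambda)\omega^{l'}\rho^{l'}/(1-\rho^l)$.
\end{proof}

The following lemma is the central step. It holds for every $M$ and every SNR.

\begin{lemma}\label{info}
Assume (A1), and let $t=(1+\nu)B/M\in(0,1]$. For every strategy, every $k$ and every $h\in\mathbb{R}^n$,
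$$h^TF_kh\le h^TJ_kh+\kappa\,M\max_i(c_i^Th)^2\sqrt{t\ln(e/t)},$$
where $\kappa$ depends only on $\Delta$ and $\bar\rho$.
\end{lemma}
\begin{proof}
The value of $\kappa$ may change from line to line. Let $a_i=c_i^Th$ and $\alpha=\max_i|a_i|$, and write $\|\cdot\|_2$ for the $L^2$ norm. Then $h^TF_kh=\|\E[\sum_ia_iv_i|\mathcal{F}_k]\|_2^2$. For $K>0$ let $\hat v_i=v_i\mathbf{1}\{|v_i|\le K\}$, and write
\begin{equation}\label{three}
\sum_ia_iv_i=\sum_ia_iW_iv_i+\sum_ia_i(1-W_i)(v_i-\hat v_i)+\sum_ia_i(1-W_i)\hat v_i .
\end{equation}
By Lemma \ref{split}, the first sum has squared norm $h^TJh$. The second has squared norm at most
$$M\alpha^2\,\E[v_1^2\mathbf{1}\{|v_1|>K\}]\le 3M\alpha^2e^{-K^2/4}.$$
We insert (\ref{decomp}) in the third sum and bound the conditional expectation of each resulting part.

\emph{1) Undelivered measurements.} If $X_i\ne0$, then $v_i$ enters neither the direct data nor any delivered relay packet. On this event, changing the sign of $v_i$ leaves the gateway's data unchanged. By symmetry, $\E[X_i\hat v_i|\mathcal{F}_k]=0$.

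\emph{2) What the packets reveal about the links.} For the other two parts we condition on more information, which can only increase the norm. Let $\mathcal{G}$ be generated by $\mathcal{F}_{k-1}$ and by all the current $v_i$ and $\tilde\gamma_l$. We condition on $\mathcal{G}$, all the $\gamma_i$, and all the packets $T_l$, whether delivered or not.

Given $\mathcal{G}$, the packet $T_l$ is a function of $\zeta^l=(\zeta_i^l)_{i\in\mathcal{I}_l}$ alone, and $\gamma,\zeta^1,\dots,\zeta^L$ are independent. The conditional expectation therefore replaces each $\chi_i^l$ in (\ref{decomp}) by
$$m_i^l=\E[\chi_i^l|\mathcal{G},T_l]\quad(l\ge1),\qquad m_i^0=\chi_i^0 .$$
Given $\mathcal{G}$, the vectors $m^0,\dots,m^L$ are independent and have zero mean. Their entries lie in $[-1,1]$, and $\mathrm{Cov}(m^l|\mathcal{G})\le\mathrm{Cov}(\chi^l)\le I$. Pinsker's inequality and the independence of the $\zeta_i^l$ give, with information measured in nats,
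\begin{equation}\label{budget}
\sum_{l\ge1}\sum_{i\in\mathcal{I}_l}\E(m_i^l)^2\le\frac12\sum_{l\ge1}\sum_{i\in\mathcal{I}_l}I(\zeta_i^l;T_l|\mathcal{G})\le\frac12\sum_{l\ge1}H(T_l|\mathcal{G})\le B .
\end{equation}

\emph{3) Products of two or more $\chi$'s.} This part becomes $\sum_SY_S$, where
$$Y_S=\sum_{i:\,S\subseteq\mathcal{L}_i\cup\{0\}}a_i\hat v_i\beta_{i,S}\prod_{l\in S}m_i^l .$$
The $Y_S$ are mutually orthogonal, since two different sets differ in some index $l$, and $m^l$ has zero conditional mean. For each $S$ choose a relay $l(S)\in S\setminus\{0\}$ and another index $l'\in S$. Condition on $\mathcal{G}$ and on all the vectors except $m^{l'}$. Then $Y_S$ is a linear form in $m^{l'}$, whose covariance is at most $I$. Hence
$$\E Y_S^2\le\kappa\alpha^2K^2\sum_{i:\,S\subseteq\mathcal{L}_i\cup\{0\}}\E\big(m_i^{l(S)}\big)^2 .$$
Each pair $(i,l)$ occurs for at most $2^\Delta$ sets $S$. By (\ref{budget}), $\|\sum_SY_S\|_2^2\le\kappa\alpha^2K^2B$.

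\emph{4) Failures of other relays.} The last part becomes $\sum_{l\ne l'}Y_{ll'}$, where
$$Y_{ll'}=\tilde\gamma_l(\tilde\gamma_{l'}-\tilde\lambda_{l'})\sum_{i\in\mathcal{I}_l\cap\mathcal{I}_{l'}}a_i\hat v_i\beta_i^{ll'}m_i^l .$$
Terms with different $l$ are orthogonal given $\mathcal{G}$. The packets are formed before their delivery is known, so the inner sums are independent of the current $\tilde\gamma$'s. Thus terms with the same $l$ and different $l'$ are also orthogonal. A term vanishes unless $l'$ is unreliable, and then its inner sum has at most $\nu$ summands. Each pair $(i,l)$ occurs for fewer than $\Delta$ values of $l'$. The Cauchy--Schwarz inequality and (\ref{budget}) now give $\|\sum Y_{ll'}\|_2^2\le\kappa\alpha^2K^2\nu B$.

Choosing $K^2=4\ln(e/t)$ and applying the triangle inequality in (\ref{three}), we get
$$(h^TF_kh)^{1/2}\le(h^TJ_kh)^{1/2}+\kappa\alpha\sqrt{Mt\ln(e/t)} .$$
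The claim follows by squaring, since $h^TJ_kh\le M\alpha^2$ and $t\ln(e/t)\le1$.
\end{proof}

\begin{remark}
With unbounded fading gains, a fraction $f$ of the sensors may have overhearing probabilities in $(\bar\rho,1)$. Their terms in the third sum of (\ref{three}) have total norm at most $\alpha\sqrt{fM}$. The lemma then holds with $\sqrt f$ added to $\sqrt{t\ln(e/t)}$.
\end{remark}

\section{Optimal relay operations}
Define the deterministic recursion
\begin{equation}\label{Pi}
\Pi_{k+1}=\mathcal{R}(\Pi_k,J_k),\qquad J_k=\sum_i\eta_{i,k}c_ic_i^T,
\end{equation}
started at $\Pi_0$. For a horizon $N\le\infty$, our last assumption is:
\begin{itemize}
\item[(A3)] $\Pi_k\le\bar pI$ for all $k\le N$.
\end{itemize}
If $N$ is finite or $A$ is stable, this holds with $\bar p$ independent of the network, because $\Pi_k\le\mathrm{Cov}(x_k)$. For unstable $A$ it holds, for instance, if $J_k\ge J_*$ for all $k$ and $(A,J_*^{1/2})$ is detectable.

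\subsection{One weighted sum per relay}
The \emph{weighted sum strategy} with resolution $\tau\in(0,1]$ is as follows. The configuration consists of $\hat x_k$ and the weights in (\ref{eta}). Relay $l$ computes
\begin{equation}\label{zl}
z_l=\sum_{i\in\mathcal{I}_l}\zeta_i^l\,\omega_i^l\,c_i(y_i-c_i^T\hat x_k)\in\mathbb{R}^n .
\end{equation}
It rounds each coordinate to one of the two neighbouring multiples of $\tau/\sqrt L$, independently at random and without bias, and transmits the result $[z_l]$. Starting from $\hat x_0=0$, the gateway computes
\begin{align}
z&=\sum_l\tilde\gamma_l[z_l]+\sum_i\gamma_i\Big(1-\sum_{l\in\mathcal{L}_i}\tilde\gamma_l\omega_i^l\rho_i^l\Big)c_i(y_i-c_i^T\hat x_k),\label{z}\\
\hat x_{k+1}&=A\big(\hat x_k+(\Pi_k^{-1}+J_k)^{-1}z\big).
\end{align}
The relays do not report which sensors they heard.

\begin{theorem}\label{main}
Assume (A1)--(A3). There is a constant $\kappa$, depending only on $n,\Delta,\bar\rho,\sigma,\bar p$ and the smallest eigenvalue of $Q$, such that the following hold for all $k\le N$.
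\begin{itemize}
\item[(a)] If $t=(1+\nu)B/M\in(0,1]$, every strategy satisfies
$$P_k\ge\big(1-\kappa\sqrt{t\ln(e/t)}\big)\Pi_k .$$
\item[(b)] If $\epsilon=\kappa(\tau^2+(1+d)/M)\le1$, the weighted sum strategy satisfies $P_k\le(1+\epsilon)\Pi_k$ and uses at most $\kappa L\ln(e/\tau)$ expected bits per step.
\end{itemize}
In particular, let $M\to\infty$ with the constants in (A1)--(A3) fixed, and with
\begin{equation}\label{regime}
B/L\to\infty,\qquad(1+\nu)B=o(M),\qquad d=o(M).
\end{equation}
Then the optimal error covariance is $(1+o(1))\Pi_k$, uniformly in $k\le N$, and the weighted sum strategy attains it.
\end{theorem}
\begin{proof}
Let $r=\lambda_{\min}(Q)/\bar p$ and $G_k=\Pi_k^{-1}+J_k$. By (A3),
\begin{equation}\label{contract}
I\le\bar pG_k,\qquad AG_k^{-1}A^T=\Pi_{k+1}-Q\le(1-r)\Pi_{k+1}.
\end{equation}

(a) Lemma \ref{info} and (A2) give $F_k\le J_k+\mu I$, where $\mu$ is a constant multiple of $\sqrt{t\ln(e/t)}$. Put $\delta=\mu\bar p/r$. We may assume $\delta<1$, since otherwise there is nothing to prove. Suppose that $P_k^F\ge(1-\delta)\Pi_k$, which is true for $k=0$. Then $(P_k^F)^{-1}+F_k\le((1-\delta)^{-1}+\mu\bar p)G_k$, and so
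$$\big((P_k^F)^{-1}+F_k\big)^{-1}\ge(1-\delta-\mu\bar p)G_k^{-1}.$$
By (\ref{contract}),
$$P^F_{k+1}\ge\big(1-(\delta+\mu\bar p)(1-r)\big)\Pi_{k+1}\ge(1-\delta)\Pi_{k+1}.$$
Induction and Lemma \ref{crb} prove (a).

(b) Let $e=x_k-\hat x_k$ and $H=\sum_iW_ic_ic_i^T$. From (\ref{Wdef}), (\ref{zl}) and (\ref{z}),
$$z=He+\sum_iW_ic_iv_i+\xi .$$
The total rounding error $\xi$ has zero mean given all the unrounded quantities, and covariance at most $\tau^2I$. Hence
$$e-G_k^{-1}z=G_k^{-1}\Big[\Pi_k^{-1}e-(H-J_k)e-\sum_iW_ic_iv_i-\xi\Big].$$
By Lemma \ref{split}, $\E H=J_k$ and the third term in the brackets has covariance $J_k$. As $H$, $e$ and $(v_i)$ are independent, the four terms are orthogonal.

The variables $W_i$ have variance at most one. Two of them are independent unless their sensors share an unreliable relay. In the Frobenius norm, therefore,
$$\E\|H-J_k\|^2=\sum_{i,j}\mathrm{Cov}(W_i,W_j)(c_i^Tc_j)^2\le(1+\Delta d)\sigma^2/M .$$
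Now put $\mu=2\bar p(1+\Delta d)\sigma^2/M+\tau^2$ and $\delta=\mu\bar p/r$. For suitable $\kappa$ we have $\delta\le\epsilon\le1$. If $P_k\le(1+\delta)\Pi_k$, then the bracket has second moment at most
$$(1+\delta)\Pi_k^{-1}+J_k+\mu I\le(1+\delta+\mu\bar p)G_k .$$
By (\ref{contract}), $P_{k+1}\le(1+(\delta+\mu\bar p)(1-r))\Pi_{k+1}\le(1+\delta)\Pi_{k+1}$. Since $P_0=\Pi_0$, the error bound follows by induction.

It remains to count bits. Let $\sigma_l=\sum_{i\in\mathcal{I}_l}|c_i|^2$, so that $\sigma_l\le\sigma$ and $\sum_l\sigma_l\le\Delta\sigma$. Since $0\le\omega_i^l\le1$, we have $\E|z_l|^2\le\sigma_l+2n\bar p\sigma_l^2$. Hence the $nL$ transmitted integers have average second moment $O(\tau^{-2})$. An integer $j$ has a prefix-free description of length $O(\ln(2+|j|))$, and Jensen's inequality gives the stated number of bits.

Under (\ref{regime}) we have $t\to0$, and $\tau$ can be taken to zero within the budget $B$. This proves the last statement.
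\end{proof}

With reliable relay links, (\ref{regime}) only asks for many bits per relay and few bits per sensor. By (a), any fixed relative improvement on $\Pi_k$ then requires a number of bits proportional to $M$.

\begin{example}
Place $M=m^2$ sensors in a square array, with one unreliable relay for each row and each column. Then $\Delta=2$, $\nu=1$ and $d=m$. Theorem \ref{main} applies whenever the number of bits per relay tends to infinity and is $o(m)$.
\end{example}

\subsection{Relays with large overlaps}
If each relay overlaps with only a few others, it can prepare for every pattern of their failures. The optimal performance is then given by (\ref{eta}) with the actual link outcomes in place of their probabilities. This case includes every network with a fixed number of relays.

\begin{theorem}\label{cluster}
Suppose that each $\mathcal{I}_l$ meets at most $\Lambda$ other listening sets. Fix a realization of all the $\tilde\gamma_{l,k}$, and let $P_k$ and the bit budget be understood conditionally on it. Define $\Pi_k$ by (\ref{eta}) and (\ref{Pi}) with $\tilde\lambda_{l,k}$ replaced by $\tilde\gamma_{l,k}$, and assume (A1)--(A3). Then Theorem \ref{main}(a) holds with $\nu=0$. Theorem \ref{main}(b) holds with $d=0$ and $2^\Lambda$ times as many bits, for a strategy that does not know the outcomes in advance.
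\end{theorem}
\begin{proof}
After conditioning no relay is unreliable, which gives the lower bound. The weights of relay $l$ depend on the $\tilde\gamma$'s only through its own link and the links of the relays that it overlaps. Let it assume that its own link succeeds, and send (\ref{zl}) for each of the at most $2^\Lambda$ outcomes of the other links. The gateway observes the outcomes and uses the corresponding sums, which reproduces the weighted sum strategy of the conditioned network. The bound on $\E|z_l|^2$ holds for every version of the weights.
\end{proof}

\begin{remark}
The two theorems give different answers, so the restriction on $\nu$ in (\ref{regime}) cannot simply be dropped. Take two relays per sensor, $\lambda=0$, $\tilde\lambda=1/2$ and $\rho$ close to one. Then $\eta$ is close to $2/3$ in the square array. If instead the relays form pairs with identical listening sets, its average in Theorem \ref{cluster} is close to $3/4$.
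\end{remark}

\begin{remark}
Even with unlimited packets, (\ref{Fdef}) gives $F_k\le\sum_i\theta_ic_ic_i^T$, where $\theta_i=1-(1-\lambda_i)\prod_l(1-\pi_i^l)$. Let $o=\lambda_i/(1-\lambda_i)+\sum_l\pi_i^l/(1-\pi_i^l)$. Since $D_i^l\le1-\pi_i^l$, we have $\eta_i\ge o/(1+o)$, while $\theta_i\le1-e^{-o}$. The maximum of $(1+1/o)(1-e^{-o})$ is $1.298\ldots$, so $F_k\le1.3J_k$. Lemma \ref{crb} then yields $P_k\ge\Pi_k/1.3$. Thus, under (\ref{regime}), one sum per relay is asymptotically within $30\%$ of what any packet length could achieve.
\end{remark}

\section{Forwarding and XOR operations}
We now return to the operations of \cite{LQ}. Relay $l$ chooses a nonempty set $S_l\subseteq\mathcal{I}_l$ and sends the XOR of these measurements if it has heard all of them. Forwarding is the case $|S_l|=1$. The gateway runs the Kalman filter on the measurements that it can decode by Gaussian elimination, and we denote the resulting random covariance by $\hat P_k$.

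At most $L$ measurements are gained in this way. Under (A2) they add at most $(L\sigma/M)I$ to the information matrix, which is negligible when $L=o(M)$. These operations remain relevant for small networks. For two sensors and a scalar process, \cite{LQ} showed that XOR needs good direct channels, and reported similar behaviour in simulations of larger networks. The next result gives a condition, on the overhearing links instead, that is valid for every network and process. It does not use (A1)--(A3). A threshold of one half also arises, for the fraction of recovered symbols, in the analysis of rateless codes \cite{Sanghavi}.

\begin{theorem}\label{half}
Let $\rho^l_{i,k}\le1/2$ for all $i,l,k$, and let $N$ be finite. Among all policies that choose forwarding or XOR operations from past data, $\E\sum_{k=1}^N\Tr\hat P_k$ is minimized by one that only forwards. The constant $1/2$ cannot be increased.
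\end{theorem}
\begin{proof}
By backward induction, the optimal cost-to-go is nondecreasing in $\hat P_k$. It therefore suffices to consider one step, with a cost $f$ that is a nonincreasing function of the set of decoded measurements.

Fix a configuration, and let $E$ be the set of measurements that are decoded but not directly received. The coding vectors of the delivered relay packets, restricted to the coordinates in $E$, span $\mathbb{Z}_2^E$. They thus contain a nonsingular square submatrix of order $|E|$. A nonzero term of its determinant assigns to each $i\in E$ a different delivered packet $l$ with $i\in S_l$.

Consequently the cost does not increase if every relay is replaced by an \emph{ideal} relay. Such a relay succeeds on the same event, of probability $\tilde\lambda_l\prod_{j\in S_l}\rho_j^l$, and then supplies any one measurement in $S_l$, chosen with hindsight.

We replace the ideal relays by forwarding relays one at a time. Given the outcomes of all links not involving relay $l$, let $f_0$ be the least cost without it. Let $f_i\le f_0$ be the least cost if it supplies measurement $i$. Forwarding $i$ lowers the expected cost by $g_i=\tilde\lambda_l\rho_i^l\,\E(f_0-f_i)$. The ideal relay lowers it by
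$$\tilde\lambda_l\prod_{j\in S_l}\rho_j^l\;\E\max_{i\in S_l}(f_0-f_i)\le\sum_{i\in S_l}g_i\prod_{j\in S_l\setminus\{i\}}\rho_j^l\le|S_l|\,2^{1-|S_l|}\max_ig_i\le\max_ig_i .$$
So some forwarding choice is at least as good. After $L$ replacements only forwarding relays remain.

For sharpness, take $N=1$, one reliable relay, and two independent identical scalar processes with one sensor each. Up to a common positive factor, forwarding lowers the cost by $\rho(1-\lambda)$ and XOR lowers it by $2\rho^2\lambda(1-\lambda)$. If $\rho>1/2$, XOR is strictly better for $1/(2\rho)<\lambda<1$.
\end{proof}

\section{A special case}
Consider a scalar process with $A=a$ and $Q=q$, and identical sensors with $\sum_ic_i^2=\sigma$. Let each sensor be heard by $\Delta$ reliable relays, with constant link probabilities. By Theorem \ref{main}, the limiting optimal steady-state error is the positive root of
$$\eta\sigma\Pi^2+(1-a^2-q\eta\sigma)\Pi-q=0 .$$
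If every sensor link has loss probability $\varepsilon$, then
$$1-\eta=\frac{\varepsilon}{\varepsilon+(\Delta+1)(1-\varepsilon)}.$$
For small $\varepsilon$ this is about $\varepsilon/(\Delta+1)$, whereas all routes fail together with probability only $\varepsilon^{\Delta+1}$. Thus, in the limit of many sensors, no strategy with $o(M)$ bits increases the diversity order, however many relays listen to each sensor.

Relays still save power. Suppose that sensors transmit with power $u$, and that $\lambda=e^{-1/u}$ and $\rho=e^{-1/(gu)}$. These are the success probabilities under Rayleigh fading when the instantaneous gains are unknown and the overhearing links have $g$ times the mean gain of the direct links. Then
$$\frac{\eta}{1-\eta}=(1+\Delta g)u+O(1)\qquad(u\to\infty).$$
As the required error approaches that of lossless links, the best possible reduction in sensor power is therefore a factor $1+\Delta g$. For one relay halfway to the gateway, where $g=4$, this is a saving of $80\%$.

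\section{Power control}
In \cite{LQ}, a non-convex power allocation problem is solved for each relay configuration. In the setting of Theorem \ref{main} the allocation of sensor powers becomes nearly convex. Fix the relay powers, and let each sensor choose its power $u_i$ from a finite set $\mathcal{U}$ on which (A1) holds. Then $\eta_i$ depends on the sensor powers only through $u_i$, and the one step ahead problem is
\begin{equation}\label{power}
\min\ \Tr\mathcal{R}\Big(\Pi_k,\sum_i\eta_i(u_i)c_ic_i^T\Big)\quad\text{s.t.}\quad\sum_iu_i\le u_{\rm tot}.
\end{equation}

\begin{lemma}
Under (A2) and (A3), if (\ref{power}) is feasible, a feasible point within $O(1/M)$ of the optimum is obtained by rounding the solution of a convex program in $M|\mathcal{U}|$ variables.
\end{lemma}
\begin{proof}
This is the standard Shapley--Folkman argument. Replace each $u_i$ by a probability distribution on $\mathcal{U}$, and replace $u_i$ and $\eta_i(u_i)$ by their means. The resulting program is convex, since $\Tr\mathcal{R}(\Pi_k,J)$ is convex in $J$.

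The points with the same $J$ and the same total power as an optimal point form a polytope. At a vertex, at most $n(n+1)/2+1$ of the distributions are not point masses. Give each of these sensors the smallest power in its support. This preserves feasibility and changes $J$ by $O(1/M)$. The objective is Lipschitz in $J\ge0$, with constant at most $n\|A\|^2\bar p^2$.
\end{proof}

\section{Conclusion}
For many weak sensors and memoryless relays with short packets, under (A1)--(A3) and the overlap conditions of Theorem \ref{main} or \ref{cluster}, we have found the asymptotically optimal error covariance over all relay operations. Weighted sums attain it, and each route contributes one term to the odds of an effective reception probability. For forwarding and XOR operations we have given a sharp condition under which coding is useless. The results do not cover relays with memory or multi-hop relaying, and the optimal error remains open for perfect overhearing and for bit budgets proportional to the number of sensors.

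\end{document}
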